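\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title[The price of energy stability]{The price of energy stability in stochastic gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how fast a stochastic gradient method can be when the energy it dissipates is faithful to the loss. Suppose that some nonincreasing energy stays within $\tau/2$ of the loss at all sampled points. We prove that minimizing an $L$-smooth convex function to accuracy $\epsilon\gtrsim\tau$, from distance $D$ and with noise level $\sigma$, then takes
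\[
D\sqrt{L/\bar\tau}+\sigma^2D^2/(\epsilon\bar\tau),\qquad \bar\tau=\tau+\epsilon^2/(LD^2),
\]
samples, up to logarithmic factors. The lower bound holds for all randomized methods, already in the plane. It is attained in every dimension by a momentum method with an energy limiter. In particular, dissipating the loss itself rules out Nesterov acceleration and raises the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-3}$. We also give matching bounds for strongly convex problems and for finding stationary points, and show that evaluating each sample at two points restores the order $\epsilon^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In this paper, we study energy stable methods for the stochastic optimization problem
\begin{equation}\label{opt}
\min_{\theta\in\R^n} f(\theta):=\E_\xi[f(\theta;\xi)],
\end{equation}
where $f$ has an $L$-Lipschitz gradient and $f^*=\inf f>-\infty$.

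The gradient flow of $f$ decreases the loss at every instant. Stochastic gradient descent (SGD) and momentum methods do not: noise makes the loss fluctuate, and inertia makes it oscillate. These methods are nevertheless optimal in speed. If $f$ is convex, a minimizer lies within distance $D$, and the gradient noise has size $\sigma$, then accelerated SGD reaches accuracy $\epsilon$ with
\begin{equation}\label{lan}
O\Big(\sqrt{LD^2/\epsilon}+\sigma^2D^2/\epsilon^2\Big)
\end{equation}
samples \cite{Lan12}, and no method does better in high dimension \cite{NY83}.

Liu and Tian restored a dissipation law with the method AEGD \cite{LT20} and its momentum version SGEM \cite{LT22}. Both carry a variable $r_t$ that decreases at every step, for any learning rate, and that is meant to approximate $\sqrt{f(\theta_t)+c}$. The aim of SGEM is to have the stability of an energy together with the speed of momentum. The authors ask whether momentum can accelerate such a method, and suggest an energy limiter as a direction for further work.

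The decrease of $r_t$ describes the loss only to the extent that $r_t^2-c$ is close to $f(\theta_t)$. This leads to two questions. (i) Can any method, however its energy and momentum are designed, dissipate the true loss and keep the rate (\ref{lan})? (ii) If not, how much speed is gained by letting the energy deviate from the loss by a given amount? We show that the answer to (i) is no, and we answer (ii) up to logarithmic factors. If the deviation is at most $\tau/2$, with $\tau\lesssim\epsilon$, the best possible number of samples is
\begin{equation}\label{main}
D\sqrt{\frac{L}{\bar\tau}}+\frac{\sigma^2D^2}{\epsilon\,\bar\tau},
\qquad \bar\tau:=\tau+\frac{\epsilon^2}{LD^2}.
\end{equation}
This agrees with (\ref{lan}) only when the error in the energy is as large as the target accuracy.

Our main contributions are the following.
\begin{itemize}
\item We prove a speed limit for every method with a faithful energy (Theorem \ref{thm1}). It applies to each objective separately, including a perfectly conditioned quadratic.
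\item We propose a momentum method with a limiter on its kinetic energy, which attains (\ref{main}) over the whole range of $\tau$ (Theorem \ref{thm2}).
\item We deduce the minimax complexity of energy stable methods for convex and strongly convex problems, and for finding stationary points (Theorem \ref{thm3}). Table \ref{tab} shows the case $\tau=0$.
\item We show that the loss can be dissipated exactly at the optimal statistical rate $\epsilon^{-2}$ if the sample losses are convex and smooth and each may be evaluated at two points (Theorem \ref{thm4}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llcc}
\hline
Objective & Target & Arbitrary methods & Loss never increases\\
\hline
convex & $f-f^*\le\epsilon$ & $\sqrt{\frac{LD^2}{\epsilon}}+\frac{\sigma^2D^2}{\epsilon^2}$ \cite{Lan12} & $\frac{LD^2}{\epsilon}+\frac{L\sigma^2D^4}{\epsilon^3}$\\
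$\mu$-strongly convex & $f-f^*\le\epsilon$ & $\sqrt\kappa+\frac{\sigma^2}{\mu\epsilon}$ \cite{GL13} & $\kappa+\frac{\kappa\sigma^2}{\mu\epsilon}$\\
convex & $\|\nabla f\|\le\epsilon$ & $\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\sigma^2}{\epsilon^2}$ \cite{FS19} & $\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}$\\
nonconvex & $\|\nabla f\|\le\epsilon$ & $\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}$ \cite{AC23} & $\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}$\\
\hline
\end{tabular}
\medskip
\caption{Optimal dimension-free complexities, up to logarithms. Here $\Delta$ bounds the initial gap and $\kappa=L/\mu$. The last column follows from Theorem \ref{thm3} and is sharp in each dimension $n\ge2$.}
\label{tab}
\end{table}

{\bf Related works.}
Auxiliary energies come from the IEQ and SAV schemes for gradient flows \cite{Y16,SXY18}, where the gap between the modified and the original energy is a recognized difficulty \cite{JZZ22}. Their use in optimization is developed in \cite{LT20,LT22,LT22b,ZML24,FL25}. These works analyze particular algorithms, whereas our lower bounds concern all algorithms.

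Batch sizes chosen to make each step a descent step are studied in \cite{BCNW12}, and in \cite{PPR22} for safe policy gradients. The upper bounds in the last column of Table \ref{tab} are of this known type. For gradient descent with prescribed step sizes, a link between speed and non-monotonicity appears in \cite{WB24,KS24}. Monotone accelerated methods such as \cite{BT09} report a decreasing sequence but compute gradients at other points. To our knowledge, the lower bounds for general methods and the tradeoff (\ref{main}) are new.

Several ingredients of our proofs are borrowed. Hiding an obstacle at an unknown location and changing the measure is the technique used for bandits with monotone actions \cite{Ch21,JLR21}. In our problem the path is unrestricted and an ascent in one direction can be masked by a descent in another, which calls for an additional covering argument. The total energy of a momentum method is used as a Lyapunov function in \cite{JNJ18}, and restarts triggered by the velocity appear in \cite{SBC16,SC22,LL23}. Theorem \ref{thm4} uses the SARAH estimator, its norm contraction and its restart rule \cite{NL17}. Rates in expectation for that estimator are known \cite{NST21}; what we add is that every step decreases the loss.

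Section \ref{review} recalls SGEM and defines the stability requirement. Section \ref{proalg} introduces the algorithm, and Section \ref{thm} states the results. Complete proofs are in the appendix.

{\bf Notation.} We write $\theta_{t,i}$ for the $i$-th coordinate of $\theta_t$, $\|\cdot\|$ for the Euclidean norm, and $[m]=\{1,\dots,m\}$. The symbols $c_1$ and $C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

\section{Review of SGEM and energy stability}\label{review}

Let $g_t$ be a stochastic gradient at $\theta_t$, and let $c$ satisfy $f(\cdot\,;\xi)+c>0$. Starting from $m_0=0$ and $r_{1,i}=\sqrt{f(\theta_1;\xi_1)+c}$, SGEM computes
\begin{subequations}\label{sgem}
\begin{align}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & v_t&=\frac{m_t}{2(1-\beta^t)\sqrt{f(\theta_t;\xi_t)+c}},\\
r_{t+1,i}&=\frac{r_{t,i}}{1+2\eta v_{t,i}^2}, & \theta_{t+1,i}&=\theta_{t,i}-2\eta r_{t+1,i}v_{t,i}.
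\end{align}
\end{subequations}
For any choice of $v_t$ and any $\eta>0$, every run satisfies \cite{LT20,LT22}
\begin{equation}\label{law}
r_{t+1,i}^2=r_{t,i}^2-(r_{t+1,i}-r_{t,i})^2-\eta^{-1}(\theta_{t+1,i}-\theta_{t,i})^2 .
\end{equation}
We retain only two features of (\ref{sgem}). Samples are taken at the iterates, and a nonincreasing quantity, here $E_t=r_{t,i}^2-c$, stands in for $f(\theta_t)$.

A \emph{method} starts at $\theta_1=0$. At step $t$ it receives estimates $\hat f_t$ of $f(\theta_t)$ and $g_t$ of $\nabla f(\theta_t)$ from a fresh sample. It then chooses $\theta_{t+1}$ as an arbitrary measurable function of all past observations and of its own random seed. Thus every point at which the objective is sampled counts as an iterate. A minibatch is a repeated iterate, and a method that stops repeats its last iterate forever.

\begin{assumption}\label{asp}
Expectations below are conditional on the past.
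\begin{enumerate}
\item ({\bf Smoothness}) $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.
\item ({\bf Unbiasedness}) $\E[\hat f_t]=f(\theta_t)$ and $\E[g_t]=\nabla f(\theta_t)$.
\item ({\bf Light tails}) $\E[\exp(\|g_t-\nabla f(\theta_t)\|^2/\sigma^2)]\le\exp(1)$. For $\sigma=0$ this means $g_t=\nabla f(\theta_t)$.
\end{enumerate}
\end{assumption}

For $T\le\infty$, define the \emph{energy defect} of a run by
\[
\cD_T:=\sup_{j\le t\le T}\big(f(\theta_t)-f(\theta_j)\big).
\]
It measures how faithful the best possible energy can be.

\begin{lemma}\label{lemdef}
We have $\cD_T\le\tau$ if and only if some nonincreasing sequence $E_t$ satisfies $|E_t-f(\theta_t)|\le\tau/2$ for all $t\le T$.
\end{lemma}
\begin{proof}
Given such a sequence, $f(\theta_t)\le E_t+\tau/2\le E_j+\tau/2\le f(\theta_j)+\tau$ for $j\le t$. For the converse, take $E_t=\min_{j\le t}f(\theta_j)+\tau/2$.
\end{proof}

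We consider three classes of problems under Assumption \ref{asp}.
\begin{itemize}
\item[(C)] $f$ is convex and has a minimizer $\theta^*$ with $\|\theta^*\|\le D$. The target is $f(\theta)-f^*\le\epsilon$.
\item[(SC)] $f$ is $\mu$-strongly convex and $f(0)-f^*\le\Delta$. The target is $f(\theta)-f^*\le\epsilon$.
\item[(NC)] $f(0)-f^*\le\Delta$. The target is $\|\nabla f(\theta)\|\le\epsilon$.
\end{itemize}
Let $T_\epsilon$ be the first $t$ at which $\theta_t$ meets the target.

\begin{definition}\label{def}
A method is $(\tau,\delta)$-stable on a class if $\PP(\cD_{T_\epsilon}>\tau)\le\delta$ for every problem in the class. The complexity $\cT$ of the class is the least $T$ such that some $(\tau,\delta)$-stable method has $\PP(T_\epsilon\le T)\ge1/2$ for every problem in the class.
\end{definition}

The definition asks little of the method, which makes the lower bounds stronger. The method may know all the constants and need not be able to compute its energy. It is also free to fluctuate once the target has been met.

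\section{Momentum with an energy limiter}\label{proalg}

In this section, we construct a stable method for the class (C). A particle at $x$ with momentum $p$ has total energy $f(x)+\|p\|^2/(2\eta)$. If the total energy does not grow, then the loss can rise only by the kinetic energy currently stored. We therefore let the momentum accumulate without friction and discard it as soon as $\|p\|$ exceeds a threshold $R$. If this does not happen for $N$ consecutive steps, the method stops.

Let $\Pi$ be the projection onto $\cB=\{\|\theta\|\le D\}$. For $0\le\tau\le\epsilon\le LD^2$ and $\delta\in(0,1)$, set
\begin{equation}\label{par}
\begin{gathered}
K=\frac{LD^2}{\epsilon},\qquad \eta=\frac1{2L},\qquad
N=\max\Big\{1,\Big\lfloor\frac{D\sqrt{L\tau}}{\epsilon}\Big\rfloor\Big\},\qquad
R=\frac{N\eta\epsilon}{12D},\\
\Lambda=\log\frac{4000K^2}{\delta},\qquad
b=1+\Big\lfloor\frac{2^{18}\sigma^2D^2\Lambda}{N\epsilon^2}\Big\rfloor .
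\end{gathered}
\end{equation}

\begin{algorithm}
\caption{Momentum with an energy limiter}
\label{alg}
\begin{algorithmic}[1]
\State Require: the parameters $\eta,N,R,b$ in (\ref{par}).
\State Initialization: $x=0$; $p=0$; $j=0$
\Loop
\State $y=\Pi(x+p)$ (sampling point)
\State $g=$ average of $b$ stochastic gradients at $y$
\State $p\gets\Pi(x+p-\eta g)-x$ (momentum update)
\State $x\gets x+p$; $j\gets j+1$ (state update)
\If{$\|p\|>R$} $p\gets0$; $j\gets0$ (energy limiter)
\ElsIf{$j=N$} stop at $y$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
(i) The iterates $\theta_t$ of Section \ref{review} are the points $y$, each repeated $b$ times. Function values are not used.\\
(ii) $N$ is the lifetime of the momentum. It divides both the number of steps and the batch size by $N$, at the cost of a defect of order $N^2\epsilon^2/(LD^2)$. For $N=1$ the algorithm is projected minibatch gradient descent with a stopping test.
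\end{remark}

\section{Theoretical results}\label{thm}

In this section, we give the speed limit, the guarantee for Algorithm \ref{alg}, the resulting complexities, and the effect of evaluating a sample twice. We only outline the arguments here; the appendix contains the full proofs.

\subsection{A speed limit for stable methods}

Let $n\ge2$ and $d>0$, and let $\nu$ be the first $t$ with $\max\{\theta_{t,1},\theta_{t,2}\}>d$. The \emph{Gaussian oracle} adds independent centered Gaussian noise to the observations. The standard deviation is $\sigma/2$ in each of the first two coordinates of the gradient, and $\sigma d/2$ in the function value. This oracle satisfies parts (2) and (3) of Assumption \ref{asp}.

A \emph{wall} is a convex $L/2$-smooth function of the first coordinate alone, or of the second alone, that vanishes when this coordinate is nonpositive.

\begin{theorem}[Speed limit]\label{thm1}
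Let $f_0$ be differentiable with $f_0(0)-\inf f_0\le\Delta$, where $\Delta>0$. Let $0<\delta\le1/100$, and assume
\[
\tau_0:=\tau+\frac{\Delta^2}{Ld^2}\le\frac{\Delta}{128}.
\]
Suppose that, with the Gaussian oracle, a method satisfies $\PP(\cD_\nu>\tau)\le\delta$ on $f_0+W$ for every wall $W$. Then on $f_0$, with probability greater than $1/2$,
\begin{equation}\label{speed}
\nu>c_1\bigg(d\sqrt{\frac{L}{\tau_0}}+\frac{\sigma^2d^2}{\Delta\,\tau_0}\log\frac1\delta\bigg).
\end{equation}
\end{theorem}

\begin{remark}
(i) For $\tau=0$ the bound is of order $Ld^2/\Delta+L\sigma^2d^4\Delta^{-3}\log(1/\delta)$. By the Cauchy--Schwarz inequality, the identity (\ref{law}) forces order $d^2$ steps to travel a distance $d$. Dissipating the true loss under noise forces order $d^4$.\\
(ii) For $\tau=0$ and fixed $f_0$, the bound diverges as $L\to\infty$. A method that dissipates the loss on all smooth objectives therefore has $\nu=\infty$ with probability at least $1/2$. In this sense unconditional stability is useful only for a modified energy.
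\end{remark}

\begin{proof}[Sketch of proof]
Cut the distance $d$ into thin slabs, and consider one objective for each slab, with a wall beginning there. On $f_0$, the method can cross a slab safely in two ways. It can sample the slab often enough to rule out the wall, or it can lower $f_0$ enough to compensate for the wall. Since $f_0$ can fall by at most $\Delta$, the second option is available for only a small fraction of the slabs.
\end{proof}

\subsection{Stability and convergence of Algorithm \ref{alg}}

\begin{theorem}\label{thm2}
Let the problem be in the class (C), in any dimension. Let $0\le\tau\le\epsilon\le LD^2$ and $\delta\in(0,1)$, and define $\bar\tau$ by (\ref{main}). With probability at least $1-\delta$, Algorithm \ref{alg} satisfies $\cD_\infty\le\tau$ and
\begin{equation}\label{ub}
T_\epsilon\le C\log(2K)\bigg(D\sqrt{\frac{L}{\bar\tau}}+\frac{\sigma^2D^2}{\epsilon\,\bar\tau}\,\Lambda\bigg).
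\end{equation}
\end{theorem}

\begin{remark}
The defect is controlled for all time, which is more than Definition \ref{def} requires. In particular, $f(\theta_t)-f^*\le\epsilon+\tau$ for all $t\ge T_\epsilon$.
\end{remark}

\begin{proof}[Sketch of proof]
Between two resets, the noise adds at most half of the threshold $R^2/(2\eta)$ to the total energy. This bounds the defect and shows that each reset certifies a decrease of the loss. By convexity, the momentum reaches $R$ sooner when the optimality gap is larger. Together these facts give a geometric decrease of the gap at the rate $R/D$ per step.
\end{proof}

\subsection{The price of energy stability}

We can now state the main result. Put $c_0=10^{-5}$ and $\kappa=L/\mu$.

\begin{theorem}[Complexity of stable methods]\label{thm3}
Let $n\ge2$, $\sigma\ge0$ and $0<\delta\le1/100$. Then
\[
c_1\Big(A+B\log\frac1\delta\Big)\le\cT\le\tilde O(A+B)
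\]
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item For (C), with $\epsilon\le c_0LD^2$ and $0\le\tau\le c_0\epsilon$,
\[
A=D\sqrt{\frac L{\bar\tau}},\qquad B=\frac{\sigma^2D^2}{\epsilon\,\bar\tau},\qquad\bar\tau=\tau+\frac{\epsilon^2}{LD^2}.
\]
\item For (SC), with $\mu\le c_0L$, $\epsilon\le c_0\Delta$ and $0\le\tau\le c_0\epsilon$,
\[
A=\frac{\kappa}{\sqrt{1+\kappa\tau/\Delta}},\qquad B=\frac{\kappa\sigma^2}{\mu(\epsilon+\kappa\tau)}.
\]
\item For (NC), with $\epsilon^2\le c_0L\Delta$ and $0\le\tau\le\epsilon^2/L$,
\[
A=\frac{L\Delta}{\epsilon^2},\qquad B=\frac{L\Delta\sigma^2}{\epsilon^4}.
\]
The same holds if (NC) is restricted to convex objectives.
\end{enumerate}
The hidden factors are polynomial in $\log(1/\delta)$ and in the logarithms of $LD^2/\epsilon$, of $\kappa\Delta/\epsilon$ and of $L\Delta/\epsilon^2$, respectively. They do not depend on $n$, $\sigma$ or $\tau$.
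\end{theorem}

\begin{remark}
(i) By Lemma \ref{lemdef}, the lower bounds cover (\ref{sgem}) with any rule for $v_t$, any schedule, and any limiter that keeps $r_t$ nonincreasing. Suppose such a variant beats the lower bound for some $\tau$. Then on some problem, with probability greater than $\delta$, each $r_{t,i}^2-c$ differs from the loss by more than $\tau/2$ at some $t\le T_\epsilon$.\\
(ii) Oscillations are necessary for optimality. For small $\epsilon$, a method that attains (\ref{lan}) must, on some convex problem, raise the loss by a constant multiple of $\epsilon$ before it reaches accuracy $\epsilon$.\\
(iii) By part (iii), convexity does not help an exactly stable method to find a stationary point, even in the plane.
\end{remark}

\subsection{Two evaluations per sample}

So far each sample has been used at one point, as in SGEM. We now allow it to be evaluated at the preceding iterate as well.

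\begin{theorem}\label{thm4}
Let the problem be in the class (C), with $\epsilon\le LD^2$ and $\delta\in(0,1)$. Assume that $g_t=\nabla f(\theta_t;\xi_t)$ for independent samples $\xi_t$, and that each $f(\cdot\,;\xi)$ is convex and $L$-smooth. There is a method that evaluates each sample at no more than two consecutive iterates and has the following properties with probability at least $1-\delta$. For its step size $\eta>0$,
\begin{equation}\label{true}
f(\theta_{t+1})\le f(\theta_t)-\frac1{4\eta}\|\theta_{t+1}-\theta_t\|^2\quad\text{for all }t,
\end{equation}
and it meets the target after $\tilde O(LD^2/\epsilon+\sigma^2D^2/\epsilon^2)$ gradient evaluations.
\end{theorem}

\begin{remark}
Inequality (\ref{true}) is the counterpart of (\ref{law}) for the original energy. The second term of the complexity is the statistical term in (\ref{lan}). The first is unavoidable by Theorem \ref{thm3} with $\sigma=0$, since a second evaluation then gives no new information. Reusing samples thus removes the statistical price of stability, but it does not restore acceleration.
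\end{remark}

\section{Conclusion}

We have determined, up to logarithmic factors, how far a faithful energy and fast convergence can coexist. For convex problems, allowing a defect $\tau$ increases the useful lifetime of the momentum to $N\approx 1+D\sqrt{L\tau}/\epsilon$. This divides the deterministic cost by $N$ and the statistical cost by $N^2$, and no method gains more. For general nonconvex problems, exact dissipation costs only a logarithmic factor relative to SGD.

The analysis has limitations. Our algorithms need $L$, $\sigma$ and a bound on the initial distance or gap. Their constants are not optimized, and we have not tested them numerically. Our notion of stability concerns individual runs, as (\ref{law}) does, and the lower bounds do not apply to monotonicity of the expected loss.

Two problems remain open. The first is the exact tradeoff under higher-order smoothness, where Remark \ref{remp} shows that a polynomial price persists. The second is the tradeoff for $\tau>0$ when samples can be reused.

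\appendix

\section{Proof of Theorem \ref{thm1}}

Fix an integer $M\ge1$ and a slope $s>0$. Put $\ell=d/M$ and $a_k=k\ell$. Let $\phi$ be a $C^1$ function on $\R$ such that
\begin{equation}\label{ramp}
\phi=0\text{ on }(-\infty,0],\qquad 0\le\phi'\le s,\qquad \phi(x)\ge sx/2\text{ for }x\ge\ell .
\end{equation}
For $i\in[2]$ and $k\in[M]$, define
\[
f_{i,k}(\theta)=f_0(\theta)+\phi(\theta^{(i)}-a_{k-1}),
\]
where $\theta^{(i)}$ is the $i$-th coordinate of $\theta$. Let $\PP_0$ and $\PP_{i,k}$ be the laws of a run on $f_0$ and on $f_{i,k}$.

\begin{lemma}\label{lemslab}
Assume $s\ge64\Delta/d$ and $s\ell\ge4\tau$. Assume also that $\PP_{i,k}(\cD_\nu>\tau)\le\delta\le1/100$ for all $i,k$. Then
\[
\PP_0\Big(\nu\le\frac M8\max\{1,h\}\Big)<\frac12,\qquad h:=\frac{\sigma^2\log(1/\delta)}{40s^2}.
\]
\end{lemma}

\begin{proof}
Let $T=\lfloor\frac M8\max\{1,h\}\rfloor$. We may assume $T\ge1$. For $0\le k\le M$, let $t_{i,k}$ be the first $t$ with $\theta_{t,i}>a_k$. Then $t_{i,0}\ge2$ and $\nu=\min_it_{i,M}$. For $k\in[M]$, set
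\[
n_{i,k}=\#\{t<t_{i,k}:\ a_{k-1}<\theta_{t,i}\le a_k\}.
\]
Let $V_{i,k}$ be the event that $t_{i,k}\le\min\{\nu,T\}$ and
\[
f_{i,k}(\theta_{t_{i,k}})>f_{i,k}(\theta_j)+\tau\quad\text{for some }j<t_{i,k}.
\]
This event depends only on the sequence of iterates, so it makes sense under either law. By hypothesis, $\PP_{i,k}(V_{i,k})\le\delta$. Put $U_{i,k}=V_{i,k}\cap\{n_{i,k}\le h\}$.

\emph{Step 1: $\PP_0(U_{i,k})\le\delta^{2/5}$.}
Before time $t_{i,k}$, the two objectives have the same value and gradient at every iterate, except possibly at the $n_{i,k}$ iterates in the slab. If $\sigma=0$, then $h=0$. On $U_{i,k}$ the two runs with the same seed then agree up to time $t_{i,k}$, so $\PP_0(U_{i,k})=\PP_{i,k}(U_{i,k})\le\delta$.

Let $\sigma>0$. Let $\chi_t$ be the squared distance between the means of the $t$-th observation under the two laws, with each component divided by its standard deviation. In the slab we have $0\le\phi'\le s$ and $0\le\phi\le sd$, so there
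\[
\chi_t\le\frac{s^2}{(\sigma/2)^2}+\frac{s^2d^2}{(\sigma d/2)^2}=\frac{8s^2}{\sigma^2}.
\]
Let $Z_t$ be the likelihood ratio of $\PP_0$ to $\PP_{i,k}$ for the seed and the first $t$ observations. Under $\PP_{i,k}$, the Gaussian ratio $Z_t/Z_{t-1}$ has conditional second moment $\exp(\chi_t)$. Hence $Z_t^2\exp(-\sum_{j\le t}\chi_j)$ is a martingale with mean one.

The iterate $\theta_t$ is determined by the seed and the first $t-1$ observations. Therefore $\rho=\min\{t_{i,k},T\}-1$ is a bounded stopping time, and $U_{i,k}$ is known at time $\rho$. On $U_{i,k}$ we have $\sum_{j\le\rho}\chi_j\le8hs^2/\sigma^2=\frac15\log(1/\delta)$. The Cauchy--Schwarz inequality and optional stopping give
\[
\PP_0(U_{i,k})=\E_{i,k}[Z_\rho\mathbf 1_{U_{i,k}}]
\le\delta^{1/2}\,\E_{i,k}[Z_\rho^2\mathbf 1_{U_{i,k}}]^{1/2}\le\delta^{1/2}\delta^{-1/10}=\delta^{2/5}.
\]

\emph{Step 2: few walls can be masked.}
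Consider any run with $\nu\le T$. Fix $i$ with $t_{i,M}=\nu$, and write $t_k=t_{i,k}$, so that all $t_k\le\nu\le T$. Call $k\in[M]$ \emph{masked} if $V_{i,k}$ fails. Let $d_k=\theta_{t_k,i}-a_{k-1}>\ell$. For $j<t_{k-1}$ we have $f_{i,k}(\theta_j)=f_0(\theta_j)$. By (\ref{ramp}) and $\tau\le s\ell/4$, a masked $k$ thus satisfies
\begin{equation}\label{drop}
f_0(\theta_{t_k})\le f_0(\theta_j)+\tau-\phi(d_k)\le f_0(\theta_j)-\frac{sd_k}4\quad\text{for all }j<t_{k-1}.
\end{equation}
One step may cross many slabs, so we select indices whose time intervals do not overlap. Let $k_1$ be the least masked index. Given $k_q$, let $k_{q+1}$ be the least masked $k$ with $a_{k-1}\ge\theta_{t_{k_q},i}$, if there is one.

The coordinate $\theta_{t,i}$ is at its running maximum at time $t_{k_q}$, so $t_{k_{q+1}-1}>t_{k_q}$. We may therefore apply (\ref{drop}) to $k_1$ with $j=1$, and to $k_{q+1}$ with $j=t_{k_q}$. Summing gives $\sum_qd_{k_q}\le4\Delta/s$.

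For each masked $k$, the point $a_{k-1}$ lies in one of the intervals $[a_{k_q-1},a_{k_q-1}+d_{k_q})$. Such an interval contains $\lceil d_{k_q}/\ell\rceil\le2d_{k_q}/\ell$ multiples of $\ell$. The number of masked indices is therefore at most
\[
\frac{8\Delta}{s\ell}=\frac{8\Delta M}{sd}\le\frac M8 .
\]

\emph{Step 3: counting.}
On the same run, $\sum_kn_{i,k}\le T$. Each $n_{i,k}>h$ is at least $\max\{1,h\}$, so at most $M/8$ indices have $n_{i,k}>h$. Hence $\nu\le T$ implies that at least $3M/4$ of the $2M$ events $U_{i,k}$ occur. By Markov's inequality,
\[
\PP_0(\nu\le T)\le\frac{2M\delta^{2/5}}{3M/4}\le\frac83\cdot10^{-4/5}<\frac12.\qedhere
\]
\end{proof}

To prove Theorem \ref{thm1}, take any $s\in[64\Delta/d,\,64\sqrt{L\tau_0}]$. This interval is nonempty by the definition of $\tau_0$. Set
\[
M=\Big\lfloor\frac{sd}{2^{13}\tau_0}\Big\rfloor .
\]
Since $sd\ge64\Delta\ge2^{13}\tau_0$, we have $M\ge1$ and $M\ge2^{-14}sd/\tau_0$. Moreover,
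\[
s\ell\ge2^{13}\tau_0\ge4\tau,\qquad \frac s\ell\le\frac{s^2}{2^{13}\tau_0}\le\frac L2 .
\]
Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=s\min\{1,\max\{x,0\}/\ell\}$. It satisfies (\ref{ramp}), and each $f_{i,k}-f_0$ is a wall. So Lemma \ref{lemslab} applies.

The choice $s=64\sqrt{L\tau_0}$ gives $M\ge2^{-8}d\sqrt{L/\tau_0}$. The choice $s=64\Delta/d$ gives
\[
Mh\ge\frac{2^{-20}}{40}\cdot\frac{\sigma^2d^2}{\Delta\tau_0}\log\frac1\delta .
\]
Using the better of the two choices proves (\ref{speed}).\qed

\section{Proof of Theorem \ref{thm2}}

Write $G=f-f^*$. Smoothness gives $\|\nabla f\|^2\le2LG$, and hence
\begin{equation}\label{near}
G(y)\le G(x)+\|\nabla f(x)\|\|y-x\|+\frac L2\|y-x\|^2\le2G(x)+L\|y-x\|^2 .
\end{equation}
All noise estimates below are trivial when $\sigma=0$.

\begin{lemma}\label{lemcon}
Let $X_1,\dots,X_q$ be martingale differences in a Euclidean space, with $\E_{j-1}[\exp(\|X_j\|^2/\varsigma^2)]\le\exp(1)$, where $\E_{j-1}$ is the conditional expectation. Then for every $\Lambda>0$,
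\[
\PP\Big(\max_{k\le q}\Big\|\sum_{j\le k}X_j\Big\|>2\varsigma\sqrt{q\Lambda}\Big)\le2e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
We use \cite[Theorem 3.1]{Pi94} in the following form. If $\lambda>0$ and $\E_{j-1}[e^{\lambda\|X_j\|}-\lambda\|X_j\|]\le\Gamma$ almost surely for all $j$, then the maximum above exceeds $a$ with probability at most $2e^{-\lambda a}\Gamma^q$.

We may take $\Gamma=e^{\lambda^2\varsigma^2}$. For $\lambda\varsigma\le1$, this follows from $e^x-x\le e^{x^2}$ and Jensen's inequality. For $\lambda\varsigma>1$, it follows from $\lambda x\le\lambda^2\varsigma^2/2+x^2/(2\varsigma^2)$ and Jensen's inequality. Now set $a=2\varsigma\sqrt{q\Lambda}$ and $\lambda=a/(2q\varsigma^2)$.
\end{proof}

\begin{lemma}\label{lemstep}
Let $w\in\R^n$, $y=\Pi w$, $g=\nabla f(y)+\zeta$ and $x^+=\Pi(w-\eta g)$, with $\eta=1/(2L)$. For every $u\in\cB$,
\begin{equation}\label{step}
f(x^+)+\frac{\|u-x^+\|^2}{2\eta}\le f(u)+\frac{\|u-w\|^2}{2\eta}+\zeta^\top(u-w)+\eta\|\zeta\|^2 .
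\end{equation}
\end{lemma}
\begin{proof}
The point $x^+$ minimizes $g^\top u+\|u-w\|^2/(2\eta)$ over $\cB$, so
\[
g^\top(x^+-u)\le\frac1{2\eta}\big(\|u-w\|^2-\|u-x^+\|^2-\|x^+-w\|^2\big).
\]
Convexity, smoothness and $\|x^+-y\|\le\|x^+-w\|$ give
\[
f(x^+)\le f(u)+(g-\zeta)^\top(x^+-u)+\frac1{4\eta}\|x^+-w\|^2 .
\]
Combine these with $\zeta^\top(w-x^+)\le\eta\|\zeta\|^2+\|x^+-w\|^2/(4\eta)$.
\end{proof}

Put $\omega=R^2/\eta=N^2\epsilon^2/(288LD^2)$. From (\ref{par}) we obtain
\begin{equation}\label{small}
N^2\le K,\qquad \omega\le\frac{\epsilon}{288},\qquad NR\le\frac D{24},\qquad \omega\le\frac{\tau}{288}\ \text{ if }N\ge2 .
\end{equation}

A \emph{cycle} is the part of the run from one reset of $p$, or from the start, until the next reset or the stop. Within a cycle we have $p_0=0$ and
\[
w_j=x_j+p_j,\quad y_j=\Pi w_j,\quad x_{j+1}=\Pi(w_j-\eta g_j),\quad p_{j+1}=x_{j+1}-x_j,
\]
for $0\le j<k$. Here $k\le N$ is the length of the cycle, and $g_j=\nabla f(y_j)+\zeta_j$ is the batch average. By construction, $\|p_j\|\le R$ for $j<k$. Let $P=\|p_k\|$. The cycle is \emph{complete} if $P>R$. Otherwise it is \emph{final}, and $k=N$.

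Let $z=2\sigma\sqrt{\Lambda/b}$. The choice of $b$ gives $z\sqrt N\le R/(16\eta)$. Call a cycle \emph{good} if $\|\zeta_j\|\le z$ for all $j<k$ and, for all $l\le k$,
\begin{equation}\label{good}
\Big|\sum_{j<l}\zeta_j^\top p_j\Big|\le\frac{\omega}{16},\qquad
\Big|\sum_{j<l}\zeta_j^\top(\theta^*-w_j)\Big|\le\frac{3DR}{16\eta}.
\end{equation}
A good cycle also satisfies $\eta\sum_{j<k}\|\zeta_j\|^2\le\eta Nz^2\le\omega/256$.

The vectors $p_j$ and $\theta^*-w_j$ are known before batch $j$ is drawn, and their norms are at most $R$ and $3D$. We apply Lemma \ref{lemcon} to each batch, with $q=b$ and $\varsigma=\sigma/b$. We also apply it to the two sums in (\ref{good}), split into single samples and padded with zeros, with $q=Nb$ and $\varsigma=\sigma R/b$ or $3\sigma D/b$. It follows that, conditionally on the past, a cycle fails to be good with probability at most $2(N+2)e^{-\Lambda}\le6Ne^{-\Lambda}$.

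\begin{lemma}\label{lemcyc}
A good cycle has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $f(x_l)\le f(x_j)+3\omega/4$ for $0\le j\le l\le k$.
\item If the cycle is complete, then $f(x_k)\le f(x_0)-P^2/(4\eta)$.
\item $G(x_k)\le 3D\max\{P,R\}/(\eta k)+2\omega$.
\item $f(x_{j+1})-\omega\le f(y_j)\le f(x_j)+6\omega$ for $0\le j<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i), (ii) Let $H_j=f(x_j)+\|p_j\|^2/(2\eta)$. Taking $u=x_j$ in (\ref{step}) gives
\[
H_{j+1}\le H_j-\zeta_j^\top p_j+\eta\|\zeta_j\|^2 .
\]
Hence $H_l\le H_j+\omega/8+\omega/256\le H_j+\omega/4$ for $j\le l$. Since $\|p_j\|^2/(2\eta)\le\omega/2$ for $j<k$, this proves (i). For (ii), take $j=0$ and $l=k$, and use $\omega\le P^2/\eta$.

(iii) Let $S_j=\|x_j-\theta^*\|^2$ and $S_{-1}=S_0$. By the parallelogram law,
\[
\|w_j-\theta^*\|^2=2S_j-S_{j-1}+2\|p_j\|^2 .
\]
The second differences telescope:
\[
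\sum_{j<k}(2S_j-S_{j-1}-S_{j+1})=S_{k-1}-S_k\le4DP .
\]
Summing (\ref{step}) with $u=\theta^*$ therefore gives
\[
\sum_{j=1}^kG(x_j)\le\frac{2DP}{\eta}+k\omega+\frac{3DR}{16\eta}+\frac{\omega}{256}.
\]
By (i), the left side is at least $kG(x_k)-3k\omega/4$. This proves (iii).

(iv) Since $x_j\in\cB$, both $\|y_j-w_j\|$ and $\|y_j-x_j\|$ are at most $R$. Taking $u=y_j$ in (\ref{step}) gives
\[
f(x_{j+1})\le f(y_j)+\frac\omega2+\frac\omega{16}+\frac\omega{256}\le f(y_j)+\omega .
\]
The other inequality is trivial for $j=0$, where $y_0=x_0$. Let $1\le j<k$. Because $\cB$ is a ball centered at the origin,
\[
w_{j-1}-\eta g_{j-1}-x_j=\lambda x_j
\]
for some $\lambda\ge0$, with $\lambda=0$ unless $\|x_j\|=D$. We have $\|x_j-y_{j-1}\|\le\|x_j-w_{j-1}\|=\|p_j-p_{j-1}\|\le2R$. Consequently $\eta\|\nabla f(x_j)-g_{j-1}\|\le2\eta LR+\eta z\le2R$, and
\[
\eta\nabla f(x_j)=v-\lambda x_j\quad\text{with }\|v\|\le4R .
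\]
Suppose $\lambda>0$. Since $\|\nabla f(x_j)\|\le2LD$, we get $\lambda D\le4R+D$, so $\lambda\le2$. Also $\|w_j\|=\|2x_j-x_{j-1}\|\ge D$, so $\|y_j\|=\|x_j\|=D$. This implies
\[
-\lambda x_j^\top(y_j-x_j)=\frac\lambda2\|y_j-x_j\|^2\le R^2 .
\]
Whether or not $\lambda>0$, we conclude that $\nabla f(x_j)^\top(y_j-x_j)\le5\omega$. Smoothness then gives $f(y_j)\le f(x_j)+5\omega+LR^2/2\le f(x_j)+6\omega$.
\end{proof}

\emph{All cycles are good.} A good complete cycle lowers $f$ by at least $\omega/4$, and $G(0)\le LD^2/2$. Let $J=\lfloor576K^2/N^2\rfloor+1\le577K^2/N^2$. The first $J$ cycles cannot all be good and complete. Hence, with probability at least $1-6NJe^{-\Lambda}\ge1-\delta$, every cycle is good and the algorithm stops. We work on this event.

\emph{The defect.} If $N=1$, every sampling point is the start of a cycle, and Lemma \ref{lemcyc}(ii) gives $\cD_\infty=0$. Let $N\ge2$. By parts (i) and (ii), the value of $f$ at a later point $x$ exceeds its value at an earlier point $x$ by at most $3\omega/2$, even across cycles. By part (iv) and (\ref{small}),
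\[
\cD_\infty\le\omega+\frac{3\omega}2+6\omega\le\tau .
\]

\emph{The number of samples.} In the final cycle, part (iii) gives $G(x_N)\le\epsilon/4+2\omega$. Since $\|y_{N-1}-x_N\|\le2R$, (\ref{near}) yields $G(y_{N-1})\le\epsilon/2+6\omega\le\epsilon$. So the stopping point meets the target.

Now consider a complete cycle with $G(x_k)>\epsilon$. Then $2\omega\le G(x_k)/2$, and part (iii) gives $P\ge\eta kG(x_k)/(6D)$. By part (ii),
\[
G(x_0)\ge G(x_k)+\frac{RP}{4\eta}\ge\Big(1+\frac{kR}{24D}\Big)G(x_k)\ge\exp\Big(\frac{kR}{48D}\Big)G(x_k),
\]
where the last step uses $kR\le D$. The total length of these cycles is thus at most $48(D/R)\log K$. The next cycle is either final or ends at a point that meets the target, and that point is sampled next. Since $D/R=24K/N$ and $N\le K/N$,
\[
T_\epsilon\le b\Big(\frac{48D}{R}\log K+N\Big)+1\le C\log(2K)\,\frac KN\Big(1+\frac{\sigma^2D^2\Lambda}{N\epsilon^2}\Big).
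\]
Finally, $N\ge\max\{1,D\sqrt{L\tau}/(2\epsilon)\}$ implies $N^2\ge LD^2\bar\tau/(8\epsilon^2)$. Substituting this gives (\ref{ub}).\qed

\section{Proof of Theorem \ref{thm3}}

\emph{Lower bounds.} For $d,\Delta_0>0$, let
\[
f_0(\theta)=\frac{\mu_0}2\|\theta-(2d,2d,0,\dots,0)\|^2,\qquad\mu_0=\frac{\Delta_0}{4d^2},
\]
so that $f_0(0)=\Delta_0$. Suppose that $\tau_0=\tau+\Delta_0^2/(Ld^2)\le\Delta_0/128$. In particular, $\mu_0\le L/2$.

Let $f=f_0+W$ for a wall $W$, possibly zero. A wall is nonnegative and nondecreasing in its coordinate. Hence $f$ is $L$-smooth and $\mu_0$-strongly convex, and $f(0)-f^*\le\Delta_0$. Its minimizer lies in $[0,2d]^2\times\{0\}$ and has norm at most $3d$.

The function $f$ is a sum of functions of single coordinates, and the wall leaves one of the first two coordinates untouched. For $t<\nu$, that coordinate is at distance at least $d$ from its optimal value. Therefore
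\begin{equation}\label{far}
f(\theta_t)-f^*\ge\frac{\Delta_0}8,\qquad\|\nabla f(\theta_t)\|\ge\frac{\Delta_0}{4d}\qquad(t<\nu).
\end{equation}
We make the following choices.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_0=16\epsilon$ and $d=D/3$, so that $\tau_0=\tau+2304\epsilon^2/(LD^2)$.
\item $\Delta_0\in\{\Delta,16\epsilon\}$ and $d^2=\Delta_0/(4\mu)$, so that $\mu_0=\mu$ and $\tau_0=\tau+4\Delta_0/\kappa$.
\item $\Delta_0=\Delta$ and $d=\Delta/(8\epsilon)$, so that $\tau_0=\tau+64\epsilon^2/L$.
\end{enumerate}
In each case the hypotheses give $\tau_0\le\Delta_0/128$, and every $f_0+W$ is convex and belongs to the class. By (\ref{far}), $T_\epsilon\ge\nu$ on each of these objectives. A $(\tau,\delta)$-stable method therefore satisfies the hypothesis of Theorem \ref{thm1}. On $f_0$, with probability greater than $1/2$, its $T_\epsilon$ exceeds the right side of (\ref{speed}), with $\Delta_0$ in place of $\Delta$.

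Substitution gives the stated lower bounds. In case (ii), the choice $\Delta_0=\Delta$ gives the term $A$, and $\Delta_0=16\epsilon$ gives the term $B\log(1/\delta)$.

\emph{Upper bounds.} Case (i) is Theorem \ref{thm2}.

For (ii), let $Q=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\Delta_q=2^{-q}\Delta$. For $q=0,\dots,Q-1$, run Algorithm \ref{alg} with the current iterate as origin and with parameters
\[
D_q=\sqrt{2\Delta_q/\mu},\qquad\epsilon_q=\Delta_q/4,\qquad\tau/Q,\qquad\delta/Q .
\]
Each stage lasts for the number of samples in (\ref{ub}), rounded up. If the gap is at most $\Delta_q$ at the start of stage $q$, then the minimizer is within distance $D_q$. With probability at least $1-\delta/Q$, the stage then has defect at most $\tau/Q$ and ends with gap at most $\epsilon_q+\tau/Q\le\Delta_{q+1}$.

Consecutive stages share an iterate, so the total defect is at most $\tau$. In stage $q$ we have $K=8\kappa$ and
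\[
\bar\tau=\frac\tau Q+\frac{\Delta_q}{32\kappa}\ge\frac{\kappa\tau+\Delta_q}{32Q\kappa}.
\]
Since $\epsilon\le\Delta_q\le\Delta$, each of the $Q$ stages costs $\tilde O(A+B)$.

For (iii), let $J=\lfloor16L\Delta/\epsilon^2\rfloor+1$. At the current point $x$, average $1+\lfloor256\sigma^2\epsilon^{-2}\log(2J/\delta)\rfloor$ gradients to obtain $g$. Stop if $\|g\|\le\epsilon/2$, and otherwise move to $x-g/L$. By Lemma \ref{lemcon}, with probability at least $1-\delta$ the first $J$ averages all have error at most $\epsilon/8$. Each move then satisfies
\[
f(x-g/L)\le f(x)-\frac{\|g\|^2}{2L}+\frac{\epsilon\|g\|}{8L}\le f(x)-\frac{\epsilon^2}{16L}.
\]
So the defect is zero, and the method stops within $J$ batches at a point where $\|\nabla f\|\le\epsilon$.\qed

\begin{remark}\label{remp}
Fix $L$, $D$, $\sigma>0$ and $\tau=0$ in case (i), and require in addition that the $p$-th derivative of $f$ be Lipschitz with a fixed positive constant. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi(x)+\psi(1-x)=1$. Then $\phi'(x)=s\psi(x/\ell)$ satisfies (\ref{ramp}). With $s=64\Delta_0/d$, the new requirement holds when $\ell$ is a large multiple of $\epsilon^{1/p}$. Lemma \ref{lemslab} then gives $\cT=\Omega(\epsilon^{-2-1/p})$ as $\epsilon\to0$.
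\end{remark}

\section{Proof of Theorem \ref{thm4}}

Keep $K=LD^2/\epsilon$ and $G=f-f^*$. In this appendix, set
\begin{gather*}
s=\frac{\epsilon}{16D},\qquad Q=2+\lfloor8\log(17K)\rfloor,\qquad\Lambda=\Big\lceil\log\frac{3Q}\delta\Big\rceil,\\
\eta=\frac1{2^{10}L\Lambda^2},\qquad b=1+\Big\lfloor\frac{256\sigma^2\Lambda}{s^2}\Big\rfloor .
\end{gather*}
The method runs in cycles, the first starting at $0$. A cycle starting at $x_0$ computes the average $m_0$ of $b$ stochastic gradients there. For $j=0,1,\dots$, it sets $p_j=\Pi(x_j-\eta m_j)-x_j$ and takes the first applicable action below.
\begin{enumerate}[label=(\alph*)]
\item If $\|p_0\|\le\eta s$, stop at $x_0$.
\item If $\|p_j\|\le\|p_0\|/2$, start a new cycle at $x_j$.
\item Move to $x_{j+1}=x_j+p_j$, draw a fresh sample $\xi$, and set
\[
m_{j+1}=m_j+u_j,\qquad u_j=\nabla f(x_{j+1};\xi)-\nabla f(x_j;\xi).
\]
\end{enumerate}

\emph{The estimation error.} Let $\gamma_j=m_j-\nabla f(x_j)$. By Lemma \ref{lemcon}, $\|\gamma_0\|\le s/8$ except with probability $2e^{-\Lambda}$.

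Suppose the cycle does not stop, and condition on the past including $m_0$. Convexity and smoothness of $f(\cdot\,;\xi)$ give $u_j^\top p_j\ge\|u_j\|^2/L$. Since $\Pi$ is nonexpansive,
\[
\|p_{j+1}\|^2\le\|p_j-\eta u_j\|^2\le\|p_j\|^2-\frac\eta L\|u_j\|^2 .
\]
Hence on every run
\[
\sum_j\|u_j\|^2\le V:=\frac{L\|p_0\|^2}{\eta},\qquad\sqrt V=\frac{\|p_0\|}{32\Lambda\eta}.
\]
The process $\gamma_j-\gamma_0$, held constant after the cycle ends, is a martingale. Its increments $u_j-\E[u_j\mid\text{past}]$ have norm at most $2\sqrt V$. After any stopping time, their conditional second moments sum to at most $V$. By Doob's inequality, the martingale subsequently moves a distance $2\sqrt V$ with conditional probability at most $1/4$.

Consider the successive times at which such a move is completed. Each move has length at most $4\sqrt V$, and $\Lambda$ moves occur with probability at most $4^{-\Lambda}$. Thus, except with probability $3e^{-\Lambda}$ in total, we have $\|\gamma_0\|\le s/8$ and, if the cycle does not stop,
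\begin{equation}\label{err}
\sup_j\|\gamma_j\|\le\frac s8+4\Lambda\sqrt V\le\frac{\|p_0\|}{4\eta}.
\end{equation}
With probability at least $1-\delta$, these bounds hold in each of the first $Q$ cycles that occur. We work on this event.

\emph{The number of cycles.} If a cycle ends at index $j$, the first proposed step $p_0'$ of the next cycle satisfies
\[
\|p_0'\|\le\|p_j\|+\eta\|\gamma_j\|+\frac{\eta s}8\le\frac78\|p_0\| .
\]
In the first cycle, $\|p_0\|\le\eta(LD+s/8)\le17K\eta s$. Since $\log(8/7)\ge1/8$, there are at most $Q$ cycles.

\emph{Dissipation.} The projection satisfies $(\eta m_j+p_j)^\top(x-x_j-p_j)\ge0$ for all $x\in\cB$. Taking $x=x_j$ and using smoothness gives
\begin{equation}\label{d1}
f(x_j+p_j)\le f(x_j)-\frac{\|p_j\|^2}\eta+\|\gamma_j\|\|p_j\|+\frac L2\|p_j\|^2 .
\end{equation}
Taking $x=\theta^*$ and using convexity at $x_j+p_j$ gives
\begin{equation}\label{d2}
G(x_j+p_j)\le2D\Big(\frac{\|p_j\|}\eta+\|\gamma_j\|+L\|p_j\|\Big).
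\end{equation}
Whenever a move is made, $\|p_j\|>\|p_0\|/2$, so (\ref{err}) gives $\|\gamma_j\|\le\|p_j\|/(2\eta)$. Then (\ref{d1}) yields (\ref{true}). In particular, each cycle is finite.

\emph{The number of evaluations.} For a move, (\ref{d2}) gives $G(x_{j+1})\le4D\|p_j\|/\eta$. If $G(x_{j+1})>\epsilon$, then by (\ref{true}),
\[
G(x_j)\ge G(x_{j+1})+\frac{\eta\,G(x_{j+1})^2}{64D^2}\ge\Big(1+\frac1{2^{16}\Lambda^2K}\Big)G(x_{j+1}).
\]
There are therefore at most $2^{17}\Lambda^2K\log K$ such moves.

When the method stops, (\ref{d2}) gives $G(x_0+p_0)\le4Ds=\epsilon/4$. By (\ref{near}), $G(x_0)\le\epsilon/2+L\eta^2s^2\le\epsilon$. The target is thus met after at most
\[
Qb+2^{18}\Lambda^2K\log K+2=\tilde O\Big(\frac{LD^2}\epsilon+\frac{\sigma^2D^2}{\epsilon^2}\Big)
\]
gradient evaluations.\qed

\end{document}
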